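# Sharp Control Conditions for a Viscosity Algorithm for a Split Equilibrium Problem and Asymptotically Nonexpansive Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm of Wang and Chen for a common solution of a split equilibrium problem and the fixed point problem for finitely many asymptotically nonexpansive mappings that are uniformly asymptotically regular on bounded sets. Let $k_n$ be the Lipschitz constants, $\rho$ the contraction constant and $\alpha_n$ the viscosity weights, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We replace the usual condition $(k_n-1)/\alpha_n\to0$ by the best possible bound on $\limsup(k_n-1)/\alpha_n$. The threshold for strong convergence is $1-\rho$ for arbitrary weights. For nonincreasing weights it is an explicit larger number, which equals $\frac e2(1-\rho)$ when there is no split constraint. For one mapping and no equilibrium constraints, the much weaker condition $(\sup_{m\ge n}k_m-1)\log^2\alpha_n\to0$ suffices, while boundedness of this quantity does not.

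*Mathematics Subject Classification.* 47H09, 47J25.

*Keywords.* Split equilibrium problems; asymptotically nonexpansive mappings; viscosity approximation; Hilbert spaces.

## 1. Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces and $C\subset H_1$, $Q\subset H_2$ are nonempty closed convex sets. Following Goebel and Kirk [1], a mapping $T:C\to C$ is *asymptotically nonexpansive* with the sequence $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\quad\forall x,y\in C,\ n\ge1.$$
We write $Fix(T)$ for its fixed point set and put $K_n=\sup_{m\ge n}k_m$.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F)=\{z\in C:F(z,y)\ge0,\ \forall y\in C\}$. Given also $G:Q\times Q\to\mathbb R$ and a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* asks for a point of
$$\Omega=\{z\in EP(F):Az\in EP(G)\}.$$
For this problem and its origins, see Censor, Gibali and Reich [2], Moudafi [3], and Kazmi and Rizvi [4].

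In 2017, Wang and Chen [5] sought a point of $\Omega$ fixed by asymptotically nonexpansive mappings $T_1,\dots,T_l$. With a $\rho$-contraction $f$ and the resolvents $T^F_r,T^G_s$ recalled in Section 2, their algorithm is
$$\begin{cases}u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\\[2pt] x_{n+1}=\alpha_nf(x_n)+\dfrac{1-\alpha_n}{l}\displaystyle\sum_{i=1}^lT_i^nu_n.\end{cases}\tag{1.1}$$
Their strong convergence theorem assumes that each $T_i$ is uniformly asymptotically regular on bounded sets, that $r_n,s_n$ stay away from $0$, and that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It further requires bounded variation of $\{\alpha_n\},\{r_n\},\{s_n\}$, upper semicontinuity of $G$ in its first argument, $\gamma\|A\|^2\le1$ (see Remark 3.1), and
$$\lim_{n\to\infty}\frac{k_n-1}{\alpha_n}=0.\tag{1.2}$$

Conditions of the type (1.2) are standard for anchored methods; see Lim and Xu [6], Chidume, Li and Udomene [7], and Ceng, Xu and Yao [8]. The closest relaxation known to us is due to Shioji and Takahashi [9]. For a constant $f$, and with Cesàro means in place of $T^n$, they assume $\sum((1-\alpha_n)\bar k_n^2-1)_+<\infty$, where $\bar k_n$ is the mean of $k_0,\dots,k_n$. This allows $\bar k_n-1$ to be about $\alpha_n/2$, up to a summable error. Hybrid methods [10, 11] proceed differently, at the cost of a projection onto an auxiliary set in each step. The recent thresholds in [12] concern another parameter, the size of $r_n$.

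In this paper, we determine how far (1.2) can be weakened without changing the algorithm. We remove the bounded variation and semicontinuity assumptions, allow every $\tau=\gamma\|A\|^2<2$, and prove strong convergence in each of the following cases.

* $\limsup(k_n-1)/\alpha_n<1-\rho$.
* $\{\alpha_n\}$ is nonincreasing and $\limsup(k_n-1)/\alpha_n<(1-\rho)/\kappa(\tau)$, where $\kappa(\tau)\in[2/e,1)$ is given by (2.1).
* $l=1$, $F=0$, $A=0$ and $(K_n-1)\log^2\alpha_n\to0$.

For $\alpha_n=1/(n+1)$, the third case replaces $k_n-1=o(1/n)$ by $k_n-1=o(1/\log^2n)$. Examples in $\ell^2$ show that the first two statements fail at equality, for all $\rho,\tau,l$, and that the third fails if its limit is only finite.

In the last two cases the usual Lipschitz bound $\alpha_n\rho+(1-\alpha_n)k_n$ for one step may exceed $1$ by a nonsummable amount. We therefore measure the distance to the solution by a path length which $T^n$ does not increase, and prove an inequality for this length (Lemma 2.5).

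## 2. Preliminaries

The metric projection onto a nonempty closed convex set $D$ is denoted by $P_D$. It satisfies $\langle x-P_Dx,y-P_Dx\rangle\le0$ for $y\in D$. We use the following conditions on a bifunction $F:C\times C\to\mathbb R$, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [13] *Let $F$ satisfy* (A1)–(A4). *For $r>0$ and $x\in H_1$ there is a unique point $z=T_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T^F_r$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$ is closed and convex.*

**Lemma 2.2** [1, 14] *If $T:C\to C$ is asymptotically nonexpansive, then $Fix(T)$ is closed and convex. If $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $Tw=w$.*

**Lemma 2.3** [15] *Let $w_n\ge0$ satisfy $w_{n+1}\le(1-a_n)w_n+a_nt_n+e_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup t_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $w_n\to0$.*

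The next fact is also standard.

**Lemma 2.4** *Let $F$ satisfy* (A1)–(A4), *$\inf r_n>0$ and $u_n=T^F_{r_n}v_n$. If $u_n-v_n\to0$ and $u_n\rightharpoonup w$, then $w\in EP(F)$.*

*Proof.* Clearly $w\in C$. By (A2), $F(y,u_n)\le\langle y-u_n,u_n-v_n\rangle/r_n\to0$, so (A4) gives $F(y,w)\le0$ for all $y\in C$. With $y_t=ty+(1-t)w$, $0<t\le1$, we get $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) yields $F(w,y)\ge0$. □

For $0<\sigma\le1$ put
$$\nu(\sigma)=1-\frac{1+\log\sigma}{\sigma},\qquad\mu(\sigma)=\sigma(1-\log\sigma).$$
On $[1/e,1]$, $\nu$ decreases strictly from $1$ to $0$ and $\mu$ increases strictly from $2/e$ to $1$. For $\tau\in[0,2)$, define $\sigma_\tau\in[1/e,1)$ and $\kappa(\tau)$ by
$$\nu(\sigma_\tau)=1-\frac\tau2,\qquad\kappa(\tau)=\mu(\sigma_\tau)=\frac\tau2\sigma_\tau^2-2\sigma_\tau\log\sigma_\tau.\tag{2.1}$$
Thus $\kappa(0)=2/e$ and $\kappa(1)\approx0.82$.

Let $T$ be asymptotically nonexpansive and fix $z\in Fix(T)$. For $x\in C$, let $\varphi_n(x)$ be the infimum of all $L\ge0$ for which there is a path $c:[0,1]\to C$ with $c(0)=x$, $c(1)=z$, such that $c$ and all $T^m\circ c$, $m\ge n$, are $L$-Lipschitz. This is a path-length version of the classical metric $\sup_m\|T^mx-T^my\|$; see [16]. The logarithm in the following estimate is analogous to the logarithmic rotation bounds for bi-Lipschitz maps [17, 18].

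**Lemma 2.5** *For $x\in C$ and $n\ge1$,*
$$\|x-z\|\le\varphi_n(x)\le K_n\|x-z\|,\qquad\varphi_{n+1}(x)\le\varphi_n(x),\qquad\varphi_n(T^nx)\le\varphi_n(x).\tag{2.2}$$
*Moreover, for all $u,y\in C$ and $\sigma\in(0,1]$,*
$$\begin{aligned}\varphi_n(u)^2-\varphi_n(y)^2\le{}&K_n^2\big(\|u-z\|^2-\|y-z\|^2+\nu(\sigma)\|u-y\|^2\big)\\&+(K_n^2-1)\mu(\sigma)\varphi_n(y)^2.\end{aligned}\tag{2.3}$$

*Proof.* In (2.2), the upper bound follows by taking a segment, and the last inequality by replacing $c$ with $T^n\circ c$. The others are immediate.

Write $K=K_n$, $\varphi=\varphi_n$, and let $(c,L)$ be admissible for $y$. Put
$$g(s)=c(s)-u,\quad h=y-u,\quad\Delta=\frac{\varphi(u)^2-L^2}{K^2},\quad\eta=(1-K^{-2})L^2.$$
Go from $u$ to $c(s)$ along a segment and then follow $c$, spending times proportional to $K\|g(s)\|$ and $(1-s)L$ on the two parts. This gives $\varphi(u)\le K\|g(s)\|+(1-s)L$. By convexity of the square, $\varphi(u)^2\le K^2\|g(s)\|^2/s+(1-s)L^2$, that is,
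$$E(s):=sL^2-\frac{\|g(s)\|^2}{s}\le\eta s-\Delta,\qquad0<s\le1.\tag{2.4}$$

The function $m(s)=g(s)/s$ is Lipschitz on $[\sigma,1]$. Since $\|g'\|\le L$, we have $s^2\|m'\|^2=\|g'-m\|^2\le E'$ almost everywhere. Integration by parts and (2.4) give
$$\int_\sigma^1s\|m'\|^2ds\le E(1)-\frac{E(\sigma)}\sigma+\int_\sigma^1\frac{E(s)}{s^2}ds\le\eta(1-\log\sigma)-\frac{E(\sigma)+\Delta}{\sigma}.\tag{2.5}$$
Squaring $\|g(\sigma)-h\|\le\sigma L$ gives $2\langle m(\sigma),h\rangle\ge\|h\|^2/\sigma-E(\sigma)$. We add to this the integral over $[\sigma,1]$ of
$$2\langle m',h\rangle\ge-\sigma s\|m'\|^2-\frac{\|h\|^2}{\sigma s}.$$
By (2.5) the terms $E(\sigma)$ cancel, and since $m(1)=z-u$ we obtain
$$2\langle z-u,h\rangle\ge\frac{1+\log\sigma}\sigma\|h\|^2+\Delta-\eta\mu(\sigma).$$
The left side equals $\|u-z\|^2-\|y-z\|^2+\|h\|^2$. Multiplying by $K^2$ and letting $L\downarrow\varphi(y)$ proves (2.3). □

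## 3. Main Results

**Theorem 3.1** *Let $F:C\times C\to\mathbb R$ and $G:Q\times Q\to\mathbb R$ satisfy* (A1)–(A4), *let $A:H_1\to H_2$ be bounded and linear, and let $f:C\to C$ be a $\rho$-contraction, $0\le\rho<1$. Let $T_1,\dots,T_l:C\to C$ be asymptotically nonexpansive with the sequence $\{k_n\}$, and suppose that*
$$\lim_{n\to\infty}\sup_{x\in D}\|T_i^{n+1}x-T_i^nx\|=0\tag{Γ}$$
*for each $i$ and each bounded $D\subset C$. Assume that $\mathcal F=\Omega\cap\bigcap_iFix(T_i)\ne\emptyset$. Let $\{x_n\}$ be generated by* (1.1) *from $x_1\in C$, where*
$$\gamma>0,\quad\tau=\gamma\|A\|^2<2,\quad\inf r_n>0,\quad\inf s_n>0,\quad\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty.$$
*Suppose that one of the following holds, where $0\le\vartheta<1-\rho$, $e_n\ge0$ and $\sum e_n<\infty$:*

(a) *$k_n-1\le\vartheta\alpha_n+e_n$ for all $n$;*

(b) *$\kappa(\tau)(K_n-1)\le\vartheta\alpha_n+e_n$ for all $n$;*

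(c) *$l=1$, $F=0$, $A=0$ and $(K_n-1)\log^2\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to the unique point $z=P_{\mathcal F}f(z)$.*

**Remark 3.1.** Condition (a) covers both (1.2) and $\sum(k_n-1)<\infty$. The step size in [5] is $\gamma\le1/L^2$, where $L$ is called the spectral radius of $A^*A$ but is used through $\|AA^*\|\le L^2$. We therefore read that hypothesis as $\tau\le1$, and with this reading Theorem 3.1 contains [5, Theorem 3.1]. The literal reading fails for small $\|A\|$. Indeed, on the real line, $C=\mathbb R$, $Q=\{0\}$, $A=\frac12I$, $\gamma=16$, $F=G=0$, $f=0$ and $T_i=I$ give $x_{n+1}=-3(1-\alpha_n)x_n$.

*Proof of Theorem 3.1.* The set $\mathcal F$ is closed and convex, so the contraction $P_{\mathcal F}f$ has a unique fixed point $z$.

We begin with the equilibrium step. Put
$$g_n=(I-T^G_{s_n})Ax_n,\qquad v_n=x_n-\gamma A^*g_n,\qquad D_n=\gamma(2-\tau)\|g_n\|^2+\|u_n-v_n\|^2.$$
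Firm nonexpansiveness gives $\langle g_n,Ax_n-Az\rangle\ge\|g_n\|^2$ and $\|u_n-z\|^2\le\|v_n-z\|^2-\|u_n-v_n\|^2$. Expanding $\|v_n-z\|^2$, and applying the Cauchy–Schwarz inequality to $\|u_n-x_n\|\le\gamma\|A\|\|g_n\|+\|u_n-v_n\|$, we get
$$\|u_n-z\|^2\le\|x_n-z\|^2-D_n,\qquad\Big(1-\frac\tau2\Big)\|u_n-x_n\|^2\le D_n.\tag{3.1}$$
Next put $y_{i,n}=T_i^nu_n$, $y_n=\frac1l\sum_iy_{i,n}$, $R_n=2\alpha_n\langle f(x_n)-y_n,y_n-z\rangle$ and
$$S_n=\frac1l\sum_i\|y_{i,n}-y_n\|^2,\qquad Y_n=\frac1l\sum_i\|y_{i,n}-z\|^2=\|y_n-z\|^2+S_n.$$
Then
$$\|x_{n+1}-z\|^2=Y_n-S_n+R_n+\|x_{n+1}-y_n\|^2.\tag{3.2}$$

In each case we shall choose numbers $W_n\ge\|x_n-z\|^2$. For any such choice,
$$Y_n\le k_n^2W_n,\qquad|R_n|\le O(\alpha_n)(1+W_n),\qquad\|x_{n+1}-y_n\|^2\le O(\alpha_n^2)(1+W_n).\tag{3.3}$$
We write $\mathcal E_n$ for any term of the form $(o(\alpha_n)+O(e_n))(1+W_n)$, with $e_n=0$ in case (c).

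**Claim.** There are $\delta\in(0,1]$, $\theta\in[0,1-\rho)$ and $V_n,W_n\ge0$ such that, for large $n$,
$$\|x_n-z\|^2\le W_n,\qquad V_n+\delta D_n\le W_n,\qquad|V_n-Y_n|\le(K_n^2-1)W_n,\tag{3.4}$$
$$W_{n+1}\le V_n+2\theta\alpha_nW_n+R_n-\delta S_n+\mathcal E_n.\tag{3.5}$$

*Case* (a). Take $W_n=\|x_n-z\|^2$, $V_n=Y_n/k_n^2$, $\delta=1$ and $\theta=\vartheta$. Since $V_n\le\|u_n-z\|^2$, (3.4) follows from (3.1). Also $Y_n-V_n\le(k_n^2-1)W_n\le2\theta\alpha_nW_n+\mathcal E_n$, so (3.2) and (3.3) give (3.5).

*Case* (b). Choose $\sigma\in(\sigma_\tau,1)$ so close to $\sigma_\tau$ that $\theta=\vartheta\mu(\sigma)/\kappa(\tau)<1-\rho$. Since $0<\nu:=\nu(\sigma)<1-\tau/2$, there are $t>0$ and $\delta\in(0,1)$ with
$$(1+t)\nu\le(1-\delta)(1-\tau/2).$$
In particular $\nu\le1-\delta$. Let $\varphi_{i,n}$ be the functions of Lemma 2.5 for $T_i$ and $z$, and set
$$U_n=\frac1l\sum_i\varphi_{i,n}(u_n)^2,\quad V_n=\frac1l\sum_i\varphi_{i,n}(y_{i,n})^2,\quad W_n=\max\{\|x_n-z\|^2,\ U_n+\delta D_n\}.$$
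By (2.2), $V_n\le U_n$ and $Y_n\le V_n\le K_n^2Y_n$. This proves (3.4).

Apply (2.3) with $u=u_{n+1}$ and $y=y_{i,n}$, use $\varphi_{i,n+1}\le\varphi_{i,n}$, and average over $i$. We find
$$U_{n+1}\le V_n+K_n^2Z_n+(K_n^2-1)\mu(\sigma)V_n,$$
where $Z_n=\|u_{n+1}-z\|^2-Y_n+\nu\|u_{n+1}-y_n\|^2+\nu S_n$. By (3.1) and the choice of $t$,
$$\nu\|u_{n+1}-y_n\|^2\le(1-\delta)D_{n+1}+(1+1/t)\|x_{n+1}-y_n\|^2.$$
Together with (3.1)–(3.3), this gives
$$Z_n\le R_n-\delta S_n-\delta D_{n+1}+\mathcal E_n.$$
The same bound holds for $K_n^2Z_n$, because $K_n\ge1$ and $(K_n^2-1)R_n$ is of type $\mathcal E_n$. By (b), $(K_n^2-1)\mu(\sigma)V_n\le2\theta\alpha_nW_n+\mathcal E_n$. Hence $U_{n+1}+\delta D_{n+1}$ is at most the right side of (3.5). So is $\|x_{n+1}-z\|^2$, by (3.2) and $Y_n\le V_n$.

*Case* (c). Here $u_n=v_n=x_n$, and $g_n=0$ because $0=Az\in EP(G)$. Thus $D_n=S_n=0$. Take $W_n=\varphi_n(x_n)^2$, $V_n=\varphi_n(y_n)^2$, $\delta=1$ and $\theta=0$. Then (3.4) follows from (2.2). Put
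$$\varepsilon_n=\max\big\{\alpha_n,\sqrt{K_n^2-1}\big\},\qquad\sigma=\alpha_n/\varepsilon_n.$$
For large $n$ we have $\alpha_n\le\sigma\le1$. Hence both $\nu(\sigma)\alpha_n^2$ and $(K_n^2-1)\mu(\sigma)$ are at most $\alpha_n\varepsilon_n(1+|\log\alpha_n|)$, which is $o(\alpha_n)$ by (c). Now (2.3) with $u=x_{n+1}$ and $y=y_n$, together with (2.2), (3.2) and (3.3), gives $W_{n+1}\le V_n+R_n+\mathcal E_n$. The claim is proved.

We next show that $\{W_n\}$ is bounded. Let $b_n=\langle f(z)-z,y_n-z\rangle$. By (3.3) and (3.4),
$$R_n\le2\alpha_n(\rho k_nW_n-Y_n+S_n+b_n)\le2\alpha_n(\rho W_n-V_n+S_n+b_n)+\mathcal E_n.$$
Insert this in (3.5) and use $V_n\le W_n-\delta D_n$. With $a=2(1-\rho-\theta)>0$ we obtain, for large $n$,
$$W_{n+1}\le(1-a\alpha_n)W_n+2\alpha_nb_n-\frac\delta2(D_n+S_n)+\mathcal E_n.\tag{3.6}$$
Since $|b_n|=O(\sqrt{W_n})$, there is $M>0$ such that eventually
$$W_{n+1}\le\Big(1-\frac a2\alpha_n\Big)W_n+\frac a2\alpha_nM+Me_n(1+W_n).$$
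So $1+\max\{W_n,M\}$ grows by a factor of at most $1+Me_n$ at step $n$. Therefore $\{W_n\}$ is bounded, and so are $\{x_n\},\{u_n\},\{y_n\}$ and $\{b_n\}$.

Finally, put $\widehat W_n=W_n-\frac\delta2D_n\ge\frac12W_n$. By (3.6),
$$\widehat W_{n+1}\le(1-a\alpha_n)\widehat W_n+\alpha_n(t_n+o(1))+O(e_n),\qquad t_n=2b_n-\frac{\delta(D_{n+1}+S_n)}{2\alpha_n}.$$
In view of Lemma 2.3, it remains to prove that $\limsup t_n\le0$. For this we use a subsequence argument of the kind found in [19, 20].

Suppose that $t_n\ge\epsilon>0$ along a subsequence. We may assume that $x_{n+1}\rightharpoonup w$ along it, and all limits below refer to this subsequence. Since $\{b_n\}$ is bounded, $D_{n+1}+S_n=O(\alpha_n)\to0$. Hence $x_{n+1}-y_{i,n}\to0$, and (Γ) gives
$$\|T_ix_{n+1}-x_{n+1}\|\le(k_1+1)\|x_{n+1}-y_{i,n}\|+\|T_i^{n+1}u_n-T_i^nu_n\|\to0.$$
Thus $T_iw=w$ for each $i$, by Lemma 2.2. From $D_{n+1}\to0$ we get $u_{n+1}-v_{n+1}\to0$ and $g_{n+1}\to0$. Consequently $u_{n+1}\rightharpoonup w$ and $T^G_{s_{n+1}}Ax_{n+1}\rightharpoonup Aw$. Lemma 2.4, applied to $F$ and to $G$, shows that $w\in\Omega$. Therefore
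$$\epsilon\le2\lim b_n=2\langle f(z)-z,w-z\rangle\le0,$$
a contradiction. Hence $\widehat W_n\to0$ and $x_n\to z$. □

If $\{\alpha_n\}$ is nonincreasing, an eventual bound $k_n-1\le c\alpha_n$ implies the same eventual bound for $K_n-1$. Thus (b) yields the next two results.

**Corollary 3.1** *In Theorem 3.1, conditions* (a)–(c) *may be replaced by the assumption that $\{\alpha_n\}$ is nonincreasing and*
$$\limsup_{n\to\infty}\frac{k_n-1}{\alpha_n}<\frac{1-\rho}{\kappa(\tau)}.$$

**Corollary 3.2** *In Theorem 3.1, let $A=0$, so that $u_n=T^F_{r_n}x_n$. Then* (a)–(c) *may be replaced by the assumption that $\{\alpha_n\}$ is nonincreasing and $\limsup(k_n-1)/\alpha_n<\frac e2(1-\rho)$.*

In the same way, (c) yields the following.

**Corollary 3.3** *Let $T:C\to C$ be asymptotically nonexpansive with $k_n-1=o(1/\log^2n)$. Suppose that $T$ satisfies* (Γ) *and has a fixed point. Let $f:C\to C$ be a contraction and $\alpha_n=(n+1)^{-p}$, $0<p\le1$. Then, for every $x_1\in C$, the sequence*
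$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n$$
*converges strongly to $z=P_{Fix(T)}f(z)$.*

We turn to the sharpness of these conditions.

**Theorem 3.2** *Let $\rho\in[0,1)$, $\tau\in[0,2)$ and $l\ge1$. In each of the following cases there are data with $C=Q=H_1=H_2=\ell^2$ and $r_n=s_n=1$, satisfying all hypotheses of Theorem 3.1 other than* (a)–(c), *such that $\mathcal F=\{0\}$ and $\|x_n\|\not\to0$:*

(a′) *$(k_n-1)/\alpha_n\to1-\rho$;*

(b′) *$\{k_n\},\{\alpha_n\}$ are nonincreasing and $(k_n-1)/\alpha_n\to(1-\rho)/\kappa(\tau)$;*

(c′) *(for $l=1$, $\tau=0$) $F=0$, $A=0$, $\{k_n\},\{\alpha_n\}$ are nonincreasing and $(k_n-1)\log^2\alpha_n\to2(\arccos\rho)^2$.*

*Proof.* We always take $\gamma=1$, $A=\sqrt\tau I$ and $T_1=\dots=T_l=T$. The space will be an orthogonal sum of countably many separable blocks, and hence isometric to $\ell^2$. We regard $\mathbb C$ as the Euclidean plane. Steps 1–4 prove (b′) and (c′), and Step 5 proves (a′).

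**Step 1. Reduction to the plane.** For real $\beta$ let
$$J(\beta)=\frac{1+\mathrm i(1-\tau)\beta}{(1+\mathrm i\beta)(1+\mathrm i(2-\tau)\beta)}.$$
Then $|J(\beta)|\le1$ and, as $\beta\to0$,
$$\arg J(\beta)=-2\beta+O(\beta^3),\qquad|J(\beta)|^2=1-(4-2\tau)\beta^2+O(\beta^4).\tag{3.7}$$
A *cell* consists of numbers $k\in(1,2]$, $\alpha\in(0,1)$, $\lambda>1$, $\beta\in[-1,1]$, $b\in\mathbb C$ with $|b|\le\rho$, a $1$-Lipschitz map $c:\mathbb R\to\mathbb C$ and a $k$-Lipschitz map $\psi:\mathbb C\to\mathbb R$. We require $c(0)=0$, $\psi\circ c=I$ and
$$\alpha bx+(1-\alpha)\lambda\,c\big(\psi(1)/\lambda\big)=\lambda x,\qquad\text{where }x=1/J(\beta).\tag{3.8}$$
Suppose that we have a sequence of cells whose parameters satisfy $k^{(j)}\downarrow1$ and $\alpha^{(j)}\downarrow0$. We construct an example in which $(k_n,\alpha_n)=(k^{(j)},\alpha^{(j)})$ for $N_j\le n<N_{j+1}$, the first pair being used also for $n<N_1$.

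Consider the $j$-th cell and suppress the index $j$. Choose $M\ge j$ with $\lambda^{1-M}|x|/\alpha\le2^{-j}$, and put $\eta=2^{-M-2}$. For $1\le m\le M$ set
$$\lambda_m=\lambda^{m-M},\qquad c_m(s)=\lambda_mc(s/\lambda_m),\qquad\psi_m(\xi)=\lambda_m\psi(\xi/\lambda_m).$$
In the real space $X=L^2(0,\infty)$, let $\mathbf 1_m$ be the indicator of $[m-1,m]$, and let $\mathbf 1_0=0$. For every sufficiently large $N$ there is a linear operator $\Theta$ on $X$ such that
$$\|\Theta\|<1,\quad\|\Theta-I\|\le\eta,\quad\|(\Theta^*)^n\mathbf 1_m-\mathbf 1_{m-1}\|\le\eta\quad(1\le m\le M,\ N\le n\le N+M).\tag{3.9}$$
Indeed, let $L_h$ be left translation by $h$ and $B_h=(L_h-I)/h$. Then $\|e^{tB_h}\|\le1$ for $t\ge0$. By Hille's exponential formula [21, Section 1.8], $e^{B_h}\to L_1$ strongly as $h\downarrow0$. So we may take $\Theta^*=qe^{B_h/N}$, choosing first $h$ small, then $N$ large, and then $q<1$ close to $1$.

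The $j$-th block is $\mathbb C^M\oplus X_0$, where $X_0=\{\mathbf 1_1,\dots,\mathbf 1_M\}^\perp$. For $w\in X_0$ define
$$\Psi(\xi,w)=\sum_m\psi_m(\xi_m)\mathbf 1_m+w,\qquad\Phi\Big(\sum_mt_m\mathbf 1_m+w\Big)=\big((c_m(t_m))_m,w\big).$$
Both maps send $0$ to $0$, $\Psi$ is $k$-Lipschitz, $\Phi$ is nonexpansive, and $\Psi\Phi=I$. Let $T$ act on this block as $\Phi\Theta\Psi$. Then $T^n$ acts as $\Phi\Theta^n\Psi$.

Choose $N_j$ and $\Theta_j$ inductively so that, in addition to (3.9),
$$N_{j+1}>N_j+M_j+1/\alpha^{(j)},\qquad2\|\Theta_j\|^{N_{j+1}}\le1.$$
Then $\sum\alpha_n=\infty$. For $n\ge N_j$, the mapping $T^n$ is nonexpansive on the blocks before the $j$-th and $k^{(j)}$-Lipschitz on the others. So $T$ is asymptotically nonexpansive with the sequence $\{k_n\}$. Since $\|\Theta_j\|<1$, we have $Fix(T)=\{0\}$. Since also $\|\Theta_j-I\|\to0$, condition (Γ) follows from
$$\|T^{n+1}v-T^nv\|\le2\|v\|\sup_j\|\Theta_j\|^n\|\Theta_j-I\|.$$

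Define a $\rho$-contraction $f$ and a bounded skew operator $B$ blockwise by
$$f(\xi,w)=\big((\lambda_1x/\alpha,\ b\xi_1,\dots,b\xi_{M-1}),0\big),\qquad B(\xi,w)=(\mathrm i\beta\xi,0).$$
The choice of $M_j$ ensures that $f(0)$ has finite norm. Put $G(v,v')=\langle Bv,v'-v\rangle$ and $F=(2-\tau)G$. These bifunctions satisfy (A1)–(A4), and $0\in\Omega$. Their resolvents are $T_1^G=(I+B)^{-1}$ and $T_1^F=(I+(2-\tau)B)^{-1}$. Hence the map $x_n\mapsto u_n$ acts on a block as $(\xi,w)\mapsto(J(\beta)\xi,w)$.

Suppose that $x_n\to0$, and fix $j$ such that $\|x_n\|<1/2$ for all $n\ge N=N_j$. Let $\xi_{n,m}$ be the complex coordinates of $x_n$ in the $j$-th block. By (3.9), for $N\le n\le N+M$ and $1\le m<M$,
$$|\xi_{n+1,1}-\lambda_1x|\le2\eta,\qquad|\xi_{n+1,m+1}-h_m(\xi_{n,m})|\le2\eta,$$
where $h_m(\xi)=\alpha b\xi+(1-\alpha)c_{m+1}(\psi_m(J(\beta)\xi))$. The map $h_m$ is $2$-Lipschitz, and (3.8) says that $h_m(\lambda_mx)=\lambda_{m+1}x$. Induction gives
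$$|\xi_{N+m,m}-\lambda_mx|\le2\eta(2^m-1),\qquad1\le m\le M.$$
Since $\lambda_M=1$ and $|x|\ge1$, we get $\|x_{N+M}\|\ge1/2$, a contradiction.

**Step 2. A truncated logarithmic spiral.** Let $\varepsilon>0$ be small, $\sigma\in(0,1)$ and $k_*=\sqrt{1+\varepsilon^2}$. Define $\zeta:\mathbb R\to\mathbb C$ by
$$\zeta(1)=1,\qquad\zeta'(t)=(1+\mathrm i\varepsilon)e^{\mathrm i\varepsilon v(t)},\qquad v(t)=\min\{0,\max\{\log|t|,\log\sigma\}\}.$$
On $[0,\sigma]$, $[\sigma,1]$ and $[1,\infty)$, respectively, $\zeta(t)$ equals
$$\sigma^{\mathrm i\varepsilon}\big(t+\mathrm i\varepsilon(t-\sigma)\big),\qquad t^{1+\mathrm i\varepsilon},\qquad t+\mathrm i\varepsilon(t-1).$$
So $|\zeta(t)|\ge t$ for all real $t$. The curve $c(s)=1-\zeta(1-s/k_*)$ is $1$-Lipschitz and $c(0)=0$.

Suppose that $k\ge k_*$ satisfies
$$\Big|\int_Ie^{\mathrm i\varepsilon v(t)}dt\Big|\ge\frac{|I|}k\quad\text{for every bounded interval }I.\tag{3.10}$$
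Then $|s-s'|\le k|c(s)-c(s')|$. Hence McShane's extension formula
$$\psi(\xi)=\inf_{s\in\mathbb R}\{s+k|\xi-c(s)|\}$$
defines a $k$-Lipschitz function with $\psi(c(s))=s$. Moreover, $\psi(1)=\inf_t\{k_*(1-t)+k|\zeta(t)|\}$ lies in $[k_*,k]$. Put
$$\lambda=\frac{\psi(1)}{k_*(1-\varepsilon^3\sigma)},\qquad\chi=\mathrm i(1-\varepsilon^3)-\varepsilon^2.$$
Then
$$1<\lambda\le\frac k{1-\varepsilon^3},\qquad y:=c\big(\psi(1)/\lambda\big)=1-\zeta(\varepsilon^3\sigma)=1+\varepsilon\sigma^{1+\mathrm i\varepsilon}\chi.\tag{3.11}$$
Equation (3.8) becomes
$$\alpha b=\lambda\big(1-(1-\alpha)J(\beta)y\big).\tag{3.12}$$

**Step 3. Proof of (b′).** Take $\sigma=\sigma_\tau$ and $k=k_*$. Since $-1\le v\le0$, the integral in (3.10) has modulus at least $|I|\cos(\varepsilon/2)\ge|I|/k$. By (3.11),
$$\arg y=\varepsilon\sigma+O(\varepsilon^3),\qquad|y|^2=1+\varepsilon^2(\sigma^2-2\sigma\log\sigma)+O(\varepsilon^3).$$
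By (3.7) there is $\beta=\varepsilon\sigma/2+O(\varepsilon^3)$ for which $p=J(\beta)y$ is real and positive. By (2.1),
$$p^2=1+\varepsilon^2\Big(\frac\tau2\sigma^2-2\sigma\log\sigma\Big)+O(\varepsilon^3)=1+\kappa(\tau)\varepsilon^2+O(\varepsilon^3).$$
Now (3.12) holds with $b=\rho$ and $\alpha=(p-1)/(p-\rho/\lambda)$. For small $\varepsilon$ this gives a cell, and
$$k-1\sim\frac{\varepsilon^2}2,\qquad\alpha\sim\frac{\kappa(\tau)\varepsilon^2}{2(1-\rho)}\qquad(\varepsilon\to0).$$
Step 1, applied along a rapidly decreasing sequence $\varepsilon_j\to0$, proves (b′).

**Step 4. Proof of (c′).** Take $\beta=0$, so that $F=G=0$ in Step 1, and let $k=(1-2\varepsilon^2)^{-1}\ge k_*$.

We check (3.10) for every $\sigma$. With $R=\sup_{t\in I}|t|$ we have $|v(t)-v(R)|\le\log(R/|t|)$ on $I$. If $0\notin I$, the mean of $\log^2(R/|t|)$ over $I$ is at most its mean over $[0,R]$, which is $2$. If $0\in I$, its integral over $I$ is at most $4R\le4|I|$. In both cases
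$$\int_I\cos\big(\varepsilon(v(t)-v(R))\big)dt\ge(1-2\varepsilon^2)|I|,$$
which gives (3.10).

Now choose
$$\phi=\arcsin((1-\varepsilon)\rho),\quad\sigma=e^{-(\arg\chi-\phi)/\varepsilon},\quad d=\varepsilon\sigma|\chi|,\quad\alpha=\frac d{d+\cos\phi}.$$
Then $y=1+de^{\mathrm i\phi}$, and (3.12) holds with $b=\lambda(1-e^{\mathrm i\phi}\cos\phi)$. Since $\lambda=1+O(\varepsilon^2)$, we have $|b|=\lambda(1-\varepsilon)\rho\le\rho$ for small $\varepsilon$. Finally, $k-1\sim2\varepsilon^2$ and $\varepsilon\log(1/\alpha)\to\arccos\rho$. Step 1 proves (c′).

**Step 5. Proof of (a′).** Here every block is $\mathbb R^2$. For small $\varepsilon>0$ let
$$B_\varepsilon=\begin{pmatrix}\varepsilon^3&-\varepsilon^2\\ \varepsilon^2&-\varepsilon^3\end{pmatrix},\qquad\omega=\varepsilon^2\sqrt{1-\varepsilon^2}.$$
Then $e^{tB_\varepsilon}=\cos(\omega t)I+\sin(\omega t)B_\varepsilon/\omega$, and $B_\varepsilon/\omega$ tends to a rotation by $\pi/2$. Hence $\Lambda(\varepsilon)=\sup_{t\ge0}\|e^{tB_\varepsilon}\|$ tends to $1$. It exceeds $1$, since the upper left entry of $e^{B_\varepsilon}$ does. The symmetric part of $B_\varepsilon$ shows that $\|e^{tB_\varepsilon}\|\le e^{t\varepsilon^3}$ for $t\ge0$.

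Let $\mathcal K_\varepsilon$ be the convex cone $\{\xi:|\xi_2|\le10\varepsilon^2\xi_1\}$. For $\xi\in\mathcal K_\varepsilon$ and $0\le t\le2$, the vector $\xi'=e^{tB_\varepsilon}(\xi_1,\xi_2/2)$ satisfies
$$\xi_1'=(1+t\varepsilon^3+O(\varepsilon^4))\xi_1,\qquad|\xi_2'|\le(7\varepsilon^2+O(\varepsilon^4))\xi_1.\tag{3.13}$$
In particular $\xi'\in\mathcal K_\varepsilon$.

Choose small $\varepsilon_j\downarrow0$ such that $\Lambda_j=\Lambda(\varepsilon_j)$ satisfies $\Lambda_{j+1}\le\min\{\Lambda_j,e^{\varepsilon_j^3}\}$. Put $\alpha^{(j)}=(1-\sqrt{\varepsilon_j})\varepsilon_j^3/(1-\rho)$, and choose $M_j$ with
$$2^{-j}\alpha^{(j)}\big(1+\tfrac12\varepsilon_j^{7/2}\big)^{M_j}\ge1.$$
Then choose $N_j\ge M_j/\varepsilon_j$ and $q_j\in(0,1)$ inductively so that
$$q_j^{2N_j}\ge1-\varepsilon_j^4,\qquad q_j^{N_{j+1}}\Lambda_j\le1,\qquad N_{j+1}>N_j+M_j+1+\frac1{\Lambda_j-1}.$$
On the $j$-th block let $T=q_je^{B_{\varepsilon_j}/N_j}$ and $f(\xi)=\rho\xi+(2^{-j},0)$. Define
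$$(k_n,\alpha_n)=\begin{cases}\big(e^{(1+\varepsilon_j)\varepsilon_j^3},\ \alpha^{(j)}\big),&N_j\le n\le N_j+M_j,\\[2pt] \big(\Lambda_j,\ (\Lambda_j-1)/(1-\rho)\big),&N_j+M_j<n<N_{j+1},\end{cases}$$
and use the second line with $j=1$ for $n<N_1$. Then $\|T^n\|\le k_n$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $(k_n-1)/\alpha_n\to1-\rho$. As in Step 1, $Fix(T)=\{0\}$ and (Γ) holds.

Let $\Pi$ be the projection onto the second coordinates of all blocks. Take $G=0$, $F(v,v')=\langle\Pi v,v'-v\rangle$ and $x_1=0$. Then $u_n$ is obtained from $x_n$ by halving each second coordinate. By (3.13), the $j$-th block of $x_n$ lies in $\mathcal K_{\varepsilon_j}$ for $n\le2N_j$, and its first coordinate is at least $2^{-j}\alpha^{(j)}$ at $n=N_j+1$. In each of the next $M_j$ steps this coordinate is multiplied by at least
$$1-(1-\rho)\alpha^{(j)}+\varepsilon_j^3-O(\varepsilon_j^4)\ge1+\tfrac12\varepsilon_j^{7/2}.$$
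Hence $\|x_{N_j+M_j+1}\|\ge1$ for every $j$. □

**Remark 3.2.** Since $\arccos\rho\to0$ as $\rho\to1$, no positive bound on $\limsup(K_n-1)\log^2\alpha_n$ can replace (c) for all contractions. By (b′) with $\tau=0$ and $l=1$, the logarithmic condition does not extend to a nonzero $F$. The examples use specially chosen control sequences in infinite dimension. We do not claim optimality for each prescribed sequence, such as $\alpha_n=1/(n+1)$.

**Remark 3.3.** Condition (Γ) cannot be omitted for (1.1). On $\mathbb C$, take $Tx=e^{2\pi\mathrm i/3}x$, $f\equiv1$, $u_n=x_n$ and $\alpha_n=1/(n+1)$. Then $(3m+3)x_{3m+3}=3mx_{3m}+2+e^{4\pi\mathrm i/3}$, so $x_{3m}$ does not tend to the only fixed point $0$.

**Remark 3.4.** In [5], the relation $\|x_{n+1}-x_n\|\to0$ is derived from Suzuki's lemma. That lemma requires $x_n$ to enter $x_{n+1}$ with a weight bounded away from $0$ and $1$, which (1.1) does not provide. The proof of Theorem 3.1 does not use this step.
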